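\documentclass{amsart}
\usepackage{bm,amssymb,mathtools,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{nts}[thm]{Notation}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\DeclarePairedDelimiter\size{\lvert}{\rvert}
\newcommand{\KK}{\bm{K}}
\newcommand{\XX}{\bm{X}}
\newcommand{\YY}{\bm{Y}}
\newcommand{\ZZ}{\bm{Z}}
\newcommand{\DD}{\bm{D}}
\newcommand{\HH}{\bm{H}}
\newcommand{\BB}[1]{\mathfrak{B}(#1)}

\begin{document}

\title{On the width of random concept lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{06A07 (68T30, 05C80, 60C05)}

\begin{abstract}
Consider a random formal context on $n$ elements with a fixed object
probability $p\in(0,1)$ and incidence probability $q$. We determine the
average width of its concept lattice asymptotically whenever $q$ is bounded
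away from $0$ and $n(1-q)\to\infty$. For constant $q\in(0,1)$, with high
probability almost all concepts lie in one antichain, unless $p/(1-p)$ is an
integer power of $q$. In that case the proportion of concepts in a largest
antichain oscillates with $n$, between $1/\sqrt2$ and $1$ if $p=q=1/2$.
\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
\noindent
How much of a concept lattice is really a hierarchy?
Formal concept analysis orders the concepts of a context by generality, and a
basic measure of how little this order says is its \emph{width}, the largest
number of pairwise incomparable concepts. By Dilworth's theorem~\cite{Dil50},
the width is also the least number of chains that cover the lattice. Since
every finite lattice is a concept lattice, the width may be one or nearly the
whole size. We ask what it is for a \emph{random} context.

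The size of a random concept lattice is well understood at constant density.
Emilion and L\'evy~\cite{EL09} gave exact formulas for its mean and variance.
Sakurai~\cite{Sak21} introduced the model used here, in which each of $n$
elements is an object with probability $p$ and each incidence occurs with
probability $q$. He wrote the average size as a sum and derived a
superpolynomial lower bound from one of its terms. For constant density and
prescribed, polynomially related numbers of objects and attributes,
Bodini~\cite{Bod26} recently found the average size up to a factor $1+o(1)$,
proved concentration, and located the sizes of typical extents and intents
within a bounded window. His results yield an antichain containing a positive
proportion of the concepts. Counting concepts by their sizes, however, does not
show that any of them are comparable, which is what an upper bound on the width
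requires. Widths have been studied for random subsets of Boolean
lattices~\cite{KK02,Ost00}, whose elements are present independently, but we
know of no earlier determination for random concept lattices.

We first prove a non-asymptotic bound for matchings between comparable concepts
(Proposition~\ref{prop:match}). From it we deduce our main result
(Theorem~\ref{thm:main}), which holds if $p\in(0,1)$ is fixed, $q$ is bounded
away from $0$, and $n(1-q)\to\infty$. Let $t(a,b)$ be the average number of
concepts with $a$ objects and $b$ attributes. While the average size is the sum
of all these terms, the average width is asymptotically the sum of \emph{one
term from each diagonal}, namely $\sum_s\max_{a+b=s}t(a,b)$.

Evaluating this sum shows that for constant $q$ the answer depends on an
\emph{arithmetic} condition (Theorem~\ref{thm:const}). If $p/(1-p)$ is not an
integer power of $q$, then the ratio of width to size tends to $1$ in
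probability. Otherwise it follows a deterministic sequence whose limit points
fill the interval from $1-1/(2+2\sqrt q)$ to $1$. Sakurai's case $p=q=1/2$ is
exceptional in this sense, with interval $[1/\sqrt2,1]$. Within the range of
the main result, we also show that the ratio of average width to average size
tends to $0$ exactly when $(1-q)\log\log n\to0$, and we find its asymptotic
value in that case (Theorem~\ref{thm:dense}).

\section{Preliminaries}
\subsection{Formal concept analysis}
Our terminology is that of Ganter and Wille~\cite{GW99}. A \emph{context}
$K=(G,M,I)$ has a set $G$ of objects, a set $M$ of attributes, and an incidence
relation $I\subseteq G\times M$. For $A\subseteq G$, let $A'$ be the set of
attributes incident with every member of $A$, and define $B'$ dually for
$B\subseteq M$. A \emph{concept} is a pair $(A,B)$ with $A'=B$ and $B'=A$. It
is determined by its \emph{extent} $A$, and also by its \emph{intent} $B$. The
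concepts form a lattice $\BB{K}$ under inclusion of extents, or equivalently
reverse inclusion of intents. We denote its width by $w(K)$.

The \emph{type} of $(A,B)$ is $(\size A,\size B)$. If a concept of type
$(a_1,b_1)$ is strictly below a concept of type $(a_2,b_2)$, then
\begin{equation}\label{eq:order}
  a_1<a_2\qquad\text{and}\qquad b_1>b_2.
\end{equation}
A \emph{diagonal} is the set of types with a given value of $a+b$.

\subsection{Matchings}
K\H{o}nig's theorem~\cite{Kon31} states that in a finite bipartite graph a
largest matching and a smallest vertex cover have the same size. We use it in
the following form, where $z_+=\max(z,0)$.

\begin{lem}\label{lem:konig}
For every $\omega\ge0$, a finite bipartite graph with $c$ edges has a matching
of size at least $\omega c-\sum_v(\omega\deg v-1)_+$, the sum being over all
vertices.
\end{lem}
\begin{proof}
Every vertex cover $V$ satisfies
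$\omega c\le\sum_{v\in V}\omega\deg v\le\size V+\sum_v(\omega\deg v-1)_+$.
\end{proof}

\subsection{Asymptotic analysis}
Logarithms are natural, and limits are taken as $n\to\infty$. We write
$x_n\asymp y_n$ if $x_n=O(y_n)$ and $y_n=O(x_n)$. Estimates stated on a set of
types are uniform on that set. Besides the Stirling formula, we use
$\Psi(z+1)=\log z+O(1/z)$ and $\Psi'(z+1)=O(1/z)$ for $z\ge1$, where
$\Psi=\Gamma'/\Gamma$.

\section{Random contexts}
This section recalls the model of~\cite{Sak21} and sorts its concepts by type.
As in that article, bold letters denote random variables.

\begin{dfn}
Let $0<p,q<1$. Each element of $\{1,\dots,n\}$ independently becomes an object
with probability $p$, and an attribute otherwise. Then each pair of an object
and an attribute is independently made incident with probability $q$. For the
resulting \emph{random context} $\KK$ we write $\KK\sim\kappa_{n,p,q}$.
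\end{dfn}

\begin{nts}
For non-negative integers $a,b$ with $a+b\le n$, let $\XX(a,b)$ be the number
of concepts of $\KK$ of type $(a,b)$, and let $t(a,b)=E(\XX(a,b))$. We
abbreviate
\[
  s=a+b,\qquad r=n-s,\qquad h=h(a,b)=1-pq^b-(1-p)q^a,
\]
and we put
\[
  T=\sum_{a,b}t(a,b)=E(\size{\BB{\KK}}),\qquad
  S=\sum_{s=0}^n\max_{a+b=s}t(a,b).
\]
\end{nts}

Suppose that $A$ is a set of $a$ objects, $B$ is a set of $b$ attributes, and
all pairs in $A\times B$ are incident. Each of the other $r$ elements
independently lies in $B'$ with probability $pq^b$, in $A'$ with probability
$(1-p)q^a$, and in neither with probability $h$. Thus
\begin{equation}\label{eq:t}
  t(a,b)=\frac{n!}{a!\,b!\,r!}\,p^a(1-p)^bq^{ab}h^r.
\end{equation}
Summing over types recovers \cite[Proposition~4.1]{Sak21}. Exchanging objects
with attributes exchanges $(a,p)$ with $(b,1-p)$, and this is what we mean by
\emph{symmetry} below.

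\section{Average size of matchings}
A classical way to bound a width is to join matchings between consecutive
levels into chains; see~\cite{Eng97}. Our chains will run along diagonals. Let
$\HH(a,b)$ be the bipartite graph that joins a concept of type $(a,b+1)$ to a
concept of type $(a+1,b)$ when they are comparable. Write $c(a,b)$ for its
average number of edges and $\YY(a,b)$ for the size of its largest matching,
and set
\[
  u(a,b)=\min\{t(a,b+1),\,t(a+1,b)\}.
\]

\begin{prop}\label{prop:match}
If $a,b\ge1$ and $r=n-a-b\ge2$, then
\begin{equation}\label{eq:c}
  c(a,b)=t(a,b)\,\frac{r(r-1)\,p(1-p)\,q^{a+b}(1-q)}{h(a,b)^2}
\end{equation}
and
\begin{equation}\label{eq:match}
  E(\YY(a,b))\ge u(a,b)
  -6\sqrt{\frac{u(a,b)\,t(a,b+1)\,t(a+1,b)}{c(a,b)}}.
\end{equation}
\end{prop}

\begin{proof}
Write $c=c(a,b)$ and $u=u(a,b)$. The ends of an edge have the form
$(A,B\cup\{m\})$ and $(A\cup\{g\},B)$, where $\size A=a$ and $\size B=b$. Two
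such pairs are both concepts if and only if
\begin{equation}\label{eq:edge}
  A'=B\cup\{m\},\qquad B'=A\cup\{g\},\qquad\text{and $g$ does not have $m$};
\end{equation}
see Figure~\ref{fig:edge}. There are $n!/(a!\,b!\,(r-2)!)$ choices of
$(A,B,g,m)$, and each gives an edge with probability
$p^{a+1}(1-p)^{b+1}q^{ab+a+b}(1-q)h(a,b)^{r-2}$. Comparison with \eqref{eq:t}
proves \eqref{eq:c}.

\begin{figure}[ht]
\[
  \begin{array}{c|cc}
      & B      & m      \\ \hline
    A & \times & \times \\
    g & \times &
  \end{array}
\]
\caption{The incidences behind an edge of $\HH(a,b)$.}
\label{fig:edge}
\end{figure}

Next we bound the variance of the degrees. Condition on the event that a given
pair $(A,\tilde B)$ of type $(a,b+1)$ is a concept, and let $\DD$ be its
degree. Say that one of the other $r-1$ elements \emph{falls into box}
$m\in\tilde B$ if it is an object that has every attribute of $\tilde B$ except
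$m$. The conditioning constrains these elements separately. Hence they remain
independent, and each falls into any given box with probability
$\theta=pq^b(1-q)/h(a,b+1)$. No element falls into two boxes, so
$(b+1)\theta\le1$ and $\theta\le1/2$.

By \eqref{eq:edge}, $\DD$ is the number of boxes containing exactly one
element. Therefore
\begin{align*}
  \mu=E(\DD)&=(b+1)(r-1)\,\theta(1-\theta)^{r-2},\\
  E(\DD(\DD-1))&=(b+1)b(r-1)(r-2)\,\theta^2(1-2\theta)^{r-3}
  \le\frac{\mu^2}{(1-\theta)^2},
\end{align*}
where the second expectation is zero if $r=2$. Since
$(1-\theta)^{-2}\le1+6\theta$ and $\theta\mu\le\theta(b+1)\le1$, the variance
of $\DD$ is at most $\mu+6\theta\mu^2\le7\mu$.

Now apply Lemma~\ref{lem:konig} with $\omega=u/c$ and take expectations. The
first term contributes $u$. Counting edges by their lower ends gives
$c=\mu\,t(a,b+1)$, so $\omega\mu\le1$ and
$(\omega\DD-1)_+\le\omega\size{\DD-\mu}$. The average amount subtracted for the
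concepts of type $(a,b+1)$ is therefore at most
\[
  t(a,b+1)\,\omega\sqrt{7\mu}
  =\sqrt{\frac{7u^2\,t(a,b+1)}{c}}
  \le\sqrt{\frac{7u\,t(a,b+1)\,t(a+1,b)}{c}}.
\]
By symmetry the same bound holds for type $(a+1,b)$. As $2\sqrt7<6$, we obtain
\eqref{eq:match}.
\end{proof}

\section{Asymptotic width}
From now on $\KK_n\sim\kappa_{n,p,q}$, where $q=q_n\in(0,1)$ may depend on $n$,
and we assume that
\begin{equation}\label{eq:range}
  p\in(0,1)\text{ is fixed},\qquad\inf_nq_n>0,\qquad n(1-q_n)\to\infty.
\end{equation}

\begin{thm}\label{thm:main}
Under \eqref{eq:range},
\[
  E(w(\KK_n))=\biggl(1+O\biggl(\frac1{\log\log(n(1-q))}\biggr)\biggr)
  \sum_{s=0}^n\max_{a+b=s}t(a,b).
\]
If in addition $(1-q)\sqrt n/\log n\to\infty$, then $w(\KK_n)/S$ and
$\size{\BB{\KK_n}}/T$ tend to $1$ in mean, and hence in probability.
\end{thm}

Throughout the proofs $n$ is sufficiently large. Put
\[
  \varepsilon=\log(1/q),\qquad\nu=n\varepsilon,\qquad L=\log\nu,\qquad
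  k=L/\varepsilon,
\]
and define real numbers $\lambda$, $\alpha$, $\beta$ by
\[
  \lambda e^\lambda=L,\qquad\nu(1-p)q^\alpha=\nu pq^\beta=\lambda.
\]
Then $\varepsilon$ is bounded, $\varepsilon\asymp1-q$, and
$\nu,L,k,\lambda\to\infty$. Moreover
\[
  \lambda=(1+o(1))\log\log(n(1-q)),\qquad
  \alpha,\beta=k+O(\varepsilon^{-1}\log\lambda).
\]
We give $(a,b)$ the coordinates $x=\varepsilon(a-\alpha)$ and
$y=\varepsilon(b-\beta)$, so that
\begin{equation}\label{eq:xy}
  n(1-p)q^a=\lambda e^{-x}/\varepsilon,\qquad npq^b=\lambda e^{-y}/\varepsilon.
\end{equation}
For a constant $R\ge2\sup_n\varepsilon$, let $Q$ be the square of real points
$(a,b)$ with $\size x,\size y\le R$, and let $W$ be the set of its integer
points. On $Q$ we have
\begin{equation}\label{eq:onQ}
  a,b=(1+o(1))k,\qquad s/n=O(L/\nu),\qquad q^a\asymp q^b\asymp\lambda/\nu.
\end{equation}

Three lemmas about this window prepare the proof. For constant $q$, close
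analogues are due to Bodini~\cite[Sections~4 and~5]{Bod26}, whose proofs use a
similar division into cases and the same interpolation by the Gamma function.
For maximal cliques, localization and concentration go back to Olej\'ar and
Toman~\cite{OT97}. We need versions that remain valid as $q\to1$, when $W$ is
no longer of bounded size.

\begin{lem}\label{lem:window}
If the constant $R$ is large enough, then
\[
  \sum_{(a,b)\notin W}t(a,b)
  =O(e^{-\lambda/\varepsilon})\max_{(a,b)\in W}t(a,b).
\]
\end{lem}

\begin{proof}
Substituting $np=ke^{\varepsilon\beta-\lambda}$ and
$n(1-p)=ke^{\varepsilon\alpha-\lambda}$ into \eqref{eq:t} gives the identity
\begin{equation}\label{eq:identity}
  t(a,b)=\varphi(a)\,\varphi(b)\,J\,
  \exp\Bigl(F-\frac{xy+\lambda x+\lambda y}{\varepsilon}\Bigr),
\end{equation}
where
\[
  \varphi(a)=\frac{e^{-k}k^a}{a!}\le1,\qquad
  J=\frac{n!}{n^s\,r!}\,h^r,\qquad
  F=\varepsilon\alpha\beta-\lambda(\alpha+\beta)+2k.
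\]

First take $(a,b)=(\lceil\alpha\rceil,\lceil\beta\rceil)\in W$, so that
$0\le x,y<\varepsilon$. The Stirling formula gives
$-\log\varphi(a)=O((a-k)^2/k+\log k)=O(\lambda/\varepsilon)$, and likewise for
$b$. Also $-\log J=O(s^2/n+n(1-h))=O(\lambda/\varepsilon)$. Hence
\begin{equation}\label{eq:lower}
  \max_Wt\ge\exp(F-C_0\lambda/\varepsilon)
\end{equation}
for a constant $C_0$ independent of $R$. We show that any $R\ge4(C_0+3)$ works.

Consider the types with $x<1/2-\lambda$. A concept is determined by its extent,
so
\[
  \sum_bt(a,b)\le\frac{(np)^a}{a!}\le\exp(k+a(\varepsilon\beta-\lambda)).
\]
Since $\varepsilon\beta>\lambda$ and $a<\alpha+(1/2-\lambda)/\varepsilon$, the
last exponent is at most
\[
  F-k+\beta/2+\lambda^2/\varepsilon=F-(1/2+o(1))k.
\]
There are $O(k)$ such values of $a$. By symmetry, the types with
$\min(x,y)<1/2-\lambda$ contribute at most $e^{F-k/3}$ in total. This is small
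enough by \eqref{eq:lower}, because $\lambda/\varepsilon=o(k)$.

Now let $x,y\ge1/2-\lambda$. Put $\eta=1-h\in[0,1]$. As
$s\eta-s^2/(2n)\le n\eta^2/2\le n\eta/2$, we have
\[
  J\le\exp\Bigl(-\frac{s(s-1)}{2n}-(n-s)\eta\Bigr)
  \le\exp\Bigl(\frac12-\frac{n\eta}2\Bigr).
\]
Here $n\eta=\lambda(e^{-x}+e^{-y})/\varepsilon$ by \eqref{eq:xy}, and
$x+e^{-x}/2\ge\size x-1$ for every real $x$. With $d=\size x+\size y$, the
identity \eqref{eq:identity} therefore yields
\[
  t(a,b)\le\exp\Bigl(F+\frac12+\frac{2\lambda-(xy+\lambda d)}{\varepsilon}\Bigr).
\]
We claim that
\[
  xy+\lambda d\ge\frac d2\qquad\text{and}\qquad
  xy+\lambda d\ge\frac\lambda2\min(d,\lambda).
\]
Both are clear if $xy\ge0$. Otherwise we may assume $x>0>y$, and then
$xy+\lambda d=(\lambda-\size y)x+\lambda\size y$ with
$\lambda-\size y\ge1/2$. This is always at least $d/2$. It is at least
$\lambda d/2$ if $\size y\le\lambda/2$, and at least $\lambda^2/2$ if not. The
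claim follows.

Outside $W$ we have $\min(d,\lambda)\ge R$, so averaging the two bounds gives
\[
  t(a,b)\le\exp\Bigl(F+\frac12-\Bigl(\frac R4-2\Bigr)\frac\lambda\varepsilon\Bigr)
  \exp\Bigl(-\frac{\size{a-\alpha}+\size{b-\beta}}4\Bigr).
\]
The last factor has a bounded sum over all integer points, and
$R/4-2\ge C_0+1$. Comparison with \eqref{eq:lower} finishes the proof.
\end{proof}

We fix such an $R$. Extend $f=\log t$ to $Q$ by reading the factorials in
\eqref{eq:t} as values of the Gamma function. Subscripts $a$ and $b$ denote
partial derivatives.

\begin{lem}\label{lem:deriv}
On $Q$ we have $f_{ab}=-\varepsilon(1+o(1))$ and
\begin{align*}
  f_a&=\lambda(e^{-x}-1)-y+o(1), & f_{aa}&=-\varepsilon(\lambda e^{-x}+o(1)),\\
  f_b&=\lambda(e^{-y}-1)-x+o(1), & f_{bb}&=-\varepsilon(\lambda e^{-y}+o(1)).
\end{align*}
\end{lem}

\begin{proof}
Let $\ell=\log h$, so that $\ell_a=\lambda e^{-x}/(nh)$ and
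$\ell_b=\lambda e^{-y}/(nh)$. Differentiation gives
\begin{align*}
  f_a&=\Psi(r+1)-\Psi(a+1)+\log(pq^b)-\ell+r\ell_a,\\
  f_{aa}&=-\varepsilon r\ell_a-\Psi'(r+1)-\Psi'(a+1)-2\ell_a-r\ell_a^2,\\
  f_{ab}&=-\varepsilon-\Psi'(r+1)-\ell_a-\ell_b-r\ell_a\ell_b.
\end{align*}
By \eqref{eq:onQ}, $\ell=o(1)$ and
$r\ell_a=\lambda e^{-x}(1+O(L/\nu))=\lambda e^{-x}+o(1)$. The first three terms
of $f_a$ add up to $\log(npq^b/k)+o(1)=-\lambda-y+o(1)$. In $f_{aa}$ and
$f_{ab}$, every term after the first is $O(1/k+\lambda^2/n)=o(\varepsilon)$.
The remaining formulas follow by symmetry.
\end{proof}

\begin{lem}\label{lem:second}
If $(1-q)\sqrt n/\log n\to\infty$, then
$E(\XX(a,b)^2)=(1+o(1))\,t(a,b)^2$ on $W$.
\end{lem}

\begin{proof}
Only the upper bound needs proof. The hypothesis gives $k^2/n\to0$. Two pairs
$(A,B)$ and $(\tilde A,\tilde B)$ of type $(a,b)$ can both be concepts only if
$A\cup\tilde A$ and $B\cup\tilde B$ are disjoint. The number of such ordered
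choices with $\size{A\cap\tilde A}=i$ and $\size{B\cap\tilde B}=j$ is
\[
  \frac{n!}{i!\,(a-i)!^2\,j!\,(b-j)!^2\,(n-2s+i+j)!}
  \le\Bigl(\frac{n!}{a!\,b!\,r!}\Bigr)^2\,
  \frac{(a^2/r)^i}{i!}\,\frac{(b^2/r)^j}{j!}.
\]
If we test maximality only against the elements outside both pairs, we see that
both are concepts with probability at most
$p^{2a-i}(1-p)^{2b-j}q^{2ab-ij}\tilde h^{\,n-2s}$, where
\begin{align*}
  \tilde h&=1-2(1-h)+(1-p)q^{2a-i}+pq^{2b-j}\\
  &\le h^2+(1-p)q^{2a-i}+pq^{2b-j}
\end{align*}
is the probability that such an element extends neither pair. By convexity,
$q^{a-i}\le q^a+i/a$. Hence
\[
  nq^{2a-i}=O(\lambda/\varepsilon)(q^a+i/a)=O(k^2/n+i\lambda/L),
\]
and similarly for $nq^{2b-j}$. Also $h^{-2s}=\exp(O(k^2/n))$. It follows that
$\tilde h^{\,n-2s}\le(1+o(1))h^{2r}e^{i+j}$.

Using $ij\le(i^2+j^2)/2$ and $i!\ge(i/e)^i$, we conclude that
\[
  \frac{E(\XX(a,b)^2)}{t(a,b)^2}\le(1+o(1))\,\Phi(a)\Phi(b),\qquad
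  \Phi(a)=1+\sum_{i=1}^a\Bigl(\frac{Ca^2e^{\varepsilon i/2}}{ni}\Bigr)^i,
\]
for a constant $C$. The fraction in parentheses is log-convex in $i$, so it is
largest at $i=1$ or at $i=a$. By \eqref{eq:onQ}, its values there are
$O(k^2/n)$ and $O(L/\sqrt\nu)$. Both tend to zero, so $\Phi(a)$ and $\Phi(b)$
tend to $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On each diagonal that meets $W$, choose one type that maximizes $t$ among the
types of $W$ on that diagonal. Let $S_W$ be the sum of $t$ over the chosen
types, and let $T_W$ be its sum over $W$. By Lemma~\ref{lem:window},
\begin{equation}\label{eq:tail}
  0\le S-S_W\le T-T_W=O(S_W/\lambda).
\end{equation}

Call $(a,b)$ a \emph{cell} if both $(a,b+1)$ and $(a+1,b)$ lie in $W$. Then
$(a,b)$ and $(a+1,b+1)$ lie in $W$ too. For a cell put
\[
  \Delta(a,b)=f(a+1,b)-f(a,b+1)=\int_0^1(f_a-f_b)(a+z,\,b+1-z)\,dz.
\]
Let $\gamma=e^{-R}$. By Lemma~\ref{lem:deriv}, both $f_{aa}-f_{ab}$ and
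$f_{bb}-f_{ab}$ are at most $-\gamma\varepsilon\lambda/2$ on $Q$. So if
$(a,b)$ and $(a+i,b-j)$ are cells with $i,j\ge0$, then
\begin{equation}\label{eq:mono}
  \Delta(a+i,b-j)\le\Delta(a,b)-\gamma\varepsilon\lambda(i+j)/2.
\end{equation}
In particular, $t$ is unimodal along each diagonal of $W$, and its value $j$
steps from the chosen type is at most
$\exp(-\gamma\varepsilon\lambda j(j-1)/2)$ times the maximum. Summing over $j$
gives
\begin{equation}\label{eq:TS}
  T_W=O\bigl(1+(\varepsilon\lambda)^{-1/2}\bigr)S_W.
\end{equation}

We first construct an antichain. Suppose that two chosen types $(a_1,b_1)$ and
$(a_2,b_2)$ satisfy \eqref{eq:order}. Then $(a_1,b_1-1)$ and $(a_2-1,b_2)$ are
cells, and maximality gives
\[
  \Delta(a_1,b_1-1)\le0\le\Delta(a_2-1,b_2).
\]
By \eqref{eq:mono} these cells coincide. The two types then lie on the same
diagonal, which is impossible. Thus the concepts of the chosen types form an
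antichain in every context. Its size $\ZZ$ satisfies
\begin{equation}\label{eq:anti}
  \ZZ\le w(\KK_n),\qquad E(\ZZ)=S_W.
\end{equation}

We next construct a partition into chains. Take a largest matching of
$\HH(a,b)$ for every cell. Each concept is matched to at most one concept above
it and at most one below it. The matchings therefore split the lattice into
increasing paths, some of them single concepts. An antichain meets each path at
most once, so
\begin{equation}\label{eq:chains}
  w(\KK_n)\le\size{\BB{\KK_n}}-\sum_{\text{cells}}\YY(a,b).
\end{equation}

It remains to insert Proposition~\ref{prop:match}. In a unimodal sequence, the
minima of adjacent terms add up to the sum of all terms minus the largest one.
Hence
\[
  \sum_{\text{cells}}u(a,b)=T_W-S_W.
\]
For a cell, \eqref{eq:c} and \eqref{eq:xy} give
$c(a,b)\asymp t(a,b)\lambda^2/\varepsilon$. Integrating $f_{ab}$ over a unit
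square gives
\begin{equation}\label{eq:cross}
  t(a,b)\,t(a+1,b+1)=(q+o(1))\,t(a,b+1)\,t(a+1,b).
\end{equation}
So the term subtracted in \eqref{eq:match} is
\[
  O(\sqrt\varepsilon/\lambda)\sqrt{u(a,b)\,t(a+1,b+1)}
  =O(\sqrt\varepsilon/\lambda)\bigl(t(a+1,b)+t(a+1,b+1)\bigr).
\]
Its sum over all cells is $O(\sqrt\varepsilon/\lambda)T_W$, which is
$O(S_W/\lambda)$ by \eqref{eq:TS}. Taking expectations in \eqref{eq:chains} and
using \eqref{eq:tail} and \eqref{eq:anti}, we obtain
\[
  S_W\le E(w(\KK_n))\le T-(T_W-S_W)+O(S_W/\lambda)=(1+O(1/\lambda))S_W.
\]
Together with \eqref{eq:tail}, this proves the first assertion.

Under the additional hypothesis, Lemma~\ref{lem:second} gives
$E(\size{\XX(a,b)-t(a,b)})=o(t(a,b))$ on $W$. Summing over $W$ and using
\eqref{eq:tail} shows that $\size{\BB{\KK_n}}/T\to1$ in mean. Summing over the
chosen types shows that $\ZZ/S\to1$ in mean. Finally, $w(\KK_n)-\ZZ$ is
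non-negative and has mean $o(S)$.
\end{proof}

\section{Width versus size}
We now evaluate the ratio
\[
  \rho_n=\frac{E(w(\KK_n))}{E(\size{\BB{\KK_n}})}=(1+o(1))\frac ST,
\]
first for constant probabilities and then for dense contexts.

\begin{thm}\label{thm:const}
Let $p,q\in(0,1)$ be constants. Then
$w(\KK_n)/\size{\BB{\KK_n}}-\rho_n\to0$ in probability, and the following hold.
\begin{enumerate}
\item If $p/(1-p)\ne q^j$ for every integer $j$, then $\rho_n\to1$.
\item If $p/(1-p)=q^j$ for some integer $j$, then the set of limit points of
$(\rho_n)$ is the interval
\[
  \Bigl[\,1-\frac1{2+2\sqrt q},\ 1\,\Bigr].
\]
\end{enumerate}
In particular, $\liminf\rho_n=1/\sqrt2$ and $\limsup\rho_n=1$ for $p=q=1/2$.
\end{thm}

\begin{proof}
The convergence in probability follows from Theorem~\ref{thm:main}. Put
$\delta=(1-q)/\varepsilon\in[q,1]$ and
\[
  \xi(a)=\delta\lambda e^{-x}=n(1-p)(1-q)q^a,\qquad
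  \zeta(b)=\delta\lambda e^{-y}=np(1-q)q^b.
\]
Integrating $f_a$ and $f_b$ in Lemma~\ref{lem:deriv}, we find for neighboring
types of $W$ that
\begin{equation}\label{eq:ratio}
\begin{split}
  f(a+1,b)-f(a,b)&=\xi(a)-\lambda-y+o(1),\\
  f(a,b+1)-f(a,b)&=\zeta(b)-\lambda-x+o(1).
\end{split}
\end{equation}
Let $a_n$ and $b_n$ be the integers for which $\xi(a_n)$ and $\zeta(b_n)$ lie
in $[\lambda\sqrt q,\lambda/\sqrt q)$. Their coordinates $x$ and $y$ lie in
$[-3\varepsilon/2,\varepsilon/2]$, so $(a_n,b_n)$ is a cell.

The first difference in \eqref{eq:ratio} tends to $+\infty$ for $a<a_n$ and to
$-\infty$ for $a>a_n$. The second behaves in the same way with respect to
$b_n$. Since $W$ now has boundedly many points, all of $T$ except $o(T)$ comes
from the four types
\[
  (a_n,b_n),\qquad(a_n+1,b_n),\qquad(a_n,b_n+1),\qquad(a_n+1,b_n+1).
\]
By \eqref{eq:cross}, the corresponding terms are proportional to $1$, $v_1$,
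$v_2$, and $(q+o(1))v_1v_2$, where $\log v_1$ and $\log v_2$ are the
differences \eqref{eq:ratio} at $(a_n,b_n)$. Only the middle two types share a
diagonal. Thus
\begin{equation}\label{eq:four}
  \rho_n=1-\frac{\min(v_1,v_2)}{1+v_1+v_2+qv_1v_2}+o(1).
\end{equation}

In case~(1), $\log(\zeta(b_n)/\xi(a_n))$ belongs to
$\log(p/(1-p))+\varepsilon\mathbb Z$ and is therefore bounded away from zero.
So $\size{\xi(a_n)-\zeta(b_n)}\asymp\lambda$, and
$\size{\log(v_1/v_2)}\to\infty$ by \eqref{eq:ratio}. Hence $\rho_n\to1$.

In case~(2), the geometric progressions $\xi$ and $\zeta$ take the same values.
So $\xi(a_n)=\zeta(b_n)$, we have $x=y$ at $(a_n,b_n)$, and
$v_2=(1+o(1))v_1$. Now \eqref{eq:four} reads
\[
  \rho_n=1-\frac1{2+1/v_1+qv_1}+o(1).
\]
As $v$ ranges over $(0,\infty)$, the quantity $1/v+qv$ ranges over
$[2\sqrt q,\infty)$. A set of limit points is closed, so it suffices to show
that every positive number is a limit point of $v_1$.

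Fix a real number $z$, and choose $n_0$ such that $\lambda+z>0$ for all
$n\ge n_0$. For each large integer $i$, let $n$ be the least integer above
$n_0$ with
\[
  n(1-p)(1-q)q^i\ge\lambda+z.
\]
It exists because $\lambda=o(n)$, and it tends to infinity with $i$. Both sides
of this inequality change by $o(1)$ between $n-1$ and $n$, so
$\xi(i)-\lambda\to z$ along these values of $n$. Hence $a_n=i$ eventually, and
$x=y\to\log\delta$. By \eqref{eq:ratio}, $v_1\to e^z/\delta$, which is an
arbitrary positive number.
\end{proof}

The proof explains the arithmetic condition. As $n$ grows, the typical size of
an extent occasionally increases by one, and so does the typical size of an
intent. The width falls short of the size by a positive proportion only while
both increases are under way, and they are synchronized exactly when $p/(1-p)$
is an integer power of $q$.

\begin{thm}\label{thm:dense}
Under \eqref{eq:range}, we have $\rho_n\to0$ if and only if
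$(1-q)\log\log n\to0$. In this case
\[
  \rho_n=(1+o(1))\sqrt{\frac{(1-q)\log\log(n(1-q))}{\pi}}.
\]
\end{thm}

\begin{proof}
The condition $(1-q)\log\log n\to0$ is equivalent to $\varepsilon\lambda\to0$.
Indeed, the two quantities have the same order where
$\varepsilon\ge n^{-1/2}$, and both tend to zero where $\varepsilon<n^{-1/2}$.
By \eqref{eq:tail} and \eqref{eq:TS}, this condition is necessary for
$\rho_n\to0$.

Assume that it holds, so that $\sigma=(\varepsilon\lambda)^{-1/2}\to\infty$. By
Lemma~\ref{lem:deriv}, the Hessian of $f$ on $Q$ is
\[
  -\sigma^{-2}\bigl(\operatorname{diag}(e^{-x},e^{-y})+o(1)\bigr),
\]
and its eigenvalues are at most $-\gamma/(2\sigma^2)$, where $\gamma=e^{-R}$.
Let $f$ attain its maximum $f^*$ on $Q$ at a point $(\alpha^*,\beta^*)$ at
distance $d$ from $(\alpha,\beta)$. The gradient at $(\alpha,\beta)$ is $o(1)$,
so
\[
  0\le f^*-f(\alpha,\beta)\le o(1)\,d-\gamma d^2/(4\sigma^2).
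\]
Thus $\varepsilon d=o(\varepsilon\sigma^2)=o(1)$, and $(\alpha^*,\beta^*)$ is
an interior critical point.

Set $\hat a=(a-\alpha^*)/\sigma$ and $\hat b=(b-\beta^*)/\sigma$. Since
$\varepsilon\sigma\to0$, the coordinates $x$ and $y$ tend to zero whenever
$(\hat a,\hat b)$ stays bounded. For such points the Taylor formula gives
\[
  f(a,b)=f^*-(\hat a^2+\hat b^2)/2+o(1),
\]
while $f(a,b)\le f^*-\gamma(\hat a^2+\hat b^2)/4$ on all of $Q$. On the
diagonal $\hat a+\hat b=z$, the largest term in $W$ is therefore
$\exp(f^*-z^2/4+o(1))$ for bounded $z$, and it never exceeds
$\exp(f^*-\gamma z^2/8)$. Dominated convergence for Riemann sums of mesh
$1/\sigma$ yields
\begin{align*}
  T_W&=(1+o(1))\,\sigma^2e^{f^*}\Bigl(\int_{\mathbb R}e^{-z^2/2}\,dz\Bigr)^2
      =(1+o(1))\,2\pi\sigma^2e^{f^*},\\
  S_W&=(1+o(1))\,\sigma e^{f^*}\int_{\mathbb R}e^{-z^2/4}\,dz
      =(1+o(1))\,2\sqrt\pi\,\sigma e^{f^*}.
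\end{align*}
By \eqref{eq:tail}, $\rho_n=(1+o(1))\sqrt{\varepsilon\lambda/\pi}$. As
$q\to1$, we have $\varepsilon=(1+o(1))(1-q)$, and the formula follows.
\end{proof}

The error term in Theorem~\ref{thm:main} decays very slowly, so these limits
should not be read as numerical predictions for contexts of practical size.

\section{Conclusions}
We asked how wide the concept lattice of a random context is. For fixed
$p\in(0,1)$, with $q$ bounded away from $0$ and $n(1-q)\to\infty$, we
constructed an antichain and a partition into chains whose average sizes are
both asymptotic to $\sum_s\max_{a+b=s}t(a,b)$. For constant $q$, the ratio of
width to size tends to $1$ in probability if and only if $p/(1-p)$ is not an
integer power of $q$. Concentration of the width was proved only when
$(1-q)\sqrt n/\log n\to\infty$; for denser contexts our results concern
averages. The cases where $q\to0$ or where $n(1-q)$ stays bounded are not
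treated here.

\begin{thebibliography}{GW99}

\bibitem[Bod26]{Bod26}
O.~Bodini, \emph{Formal concepts in random binary contexts: asymptotic
enumeration, concentration, and higher-dimensional extensions},
arXiv:2612.13217 (2026).

\bibitem[Dil50]{Dil50}
R.~P.~Dilworth, \emph{A decomposition theorem for partially ordered sets},
Ann.\ of Math.\ (2) \textbf{51} (1950), 161--166.

\bibitem[EL09]{EL09}
R.~Emilion and G.~L\'evy, \emph{Size of random Galois lattices and number of
closed frequent itemsets}, Discrete Appl.\ Math.\ \textbf{157} (2009),
2945--2957.

\bibitem[Eng97]{Eng97}
K.~Engel, \emph{Sperner Theory}, Cambridge University Press, 1997.

\bibitem[GW99]{GW99}
B.~Ganter and R.~Wille, \emph{Formal Concept Analysis: Mathematical
Foundations}, Springer, 1999.

\bibitem[KK02]{KK02}
Y.~Kohayakawa and B.~Kreuter, \emph{The width of random subsets of Boolean
lattices}, J.~Combin.\ Theory Ser.~A \textbf{100} (2002), 376--386.

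\bibitem[Kon31]{Kon31}
D.~K\H{o}nig, \emph{Gr\'afok \'es m\'atrixok}, Mat.\ Fiz.\ Lapok \textbf{38}
(1931), 116--119.

\bibitem[OT97]{OT97}
D.~Olej\'ar and E.~Toman, \emph{On the order and the number of cliques in a
random graph}, Math.\ Slovaca \textbf{47} (1997), 499--510.

\bibitem[Ost00]{Ost00}
D.~Osthus, \emph{Maximum antichains in random subsets of a finite set},
J.~Combin.\ Theory Ser.~A \textbf{90} (2000), 336--346.

\bibitem[Sak21]{Sak21}
T.~Sakurai, \emph{On formal concepts of random formal contexts},
arXiv:2101.11023 (2021).

\end{thebibliography}

\end{document}
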